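# The Price of Indivisible Services in Heterogeneous Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing, a node must host a service as a whole, whereas a data file can be cut into pieces. We ask how much reward is lost for this reason. We use the service placement model of Pasteris, Wang, Herbster and He, with their linear program (LP) as the divisible benchmark. Suppose that no service is larger than $\beta\le1$ times the smallest node capacity. On general networks, the worst-case ratio between the optimal reward and the LP value is exactly $1-e^{-q/(q+1)}$, where $q=\lfloor1/\beta\rfloor$. Our main result concerns tree networks in which each user can be served by the nodes within some distance of it. If the tree has $L$ leaves, then room for $\Theta(\sqrt L)$ additional services of the largest size at each node is sufficient, and in the worst case necessary, for some placement to attain the LP value. Without this room, the worst-case fraction of reward lost is $\Theta(\min\{\beta\sqrt L,\sqrt\beta\})$. The upper bounds involving $L$ are existential. For trees we also give a deterministic polynomial-time algorithm with approximation ratio $1-\sqrt\beta/2-2\beta$. For every sufficiently small $\beta$, losing less than a constant times $\sqrt\beta$ is NP-hard, even on stars.

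## I. Introduction

Mobile edge computing (MEC) keeps services on small nodes close to their users. Each node can hold only a few services, so the operator must decide where to put the replicas of each one.

Pasteris, Wang, Herbster and He [1] study this problem with heterogeneous sizes, capacities and rewards. They solve a compact LP, divide the nodes into slots, and put one service in each slot. This recovers a fraction $(1-e^{-1})/4\approx0.158$ of the LP value in general. It recovers $1-e^{-(1-\sqrt\beta)^2}$ when every size is at most $\beta<1$ times every capacity. Using a configuration LP, Fleischer et al. [2] obtain the approximation ratio $1-e^{-1}$.

The reason given in [1] for treating services separately from cached data is that programs cannot be split. Their LP describes a system in which they can. This suggests a question that [1] does not address: *what does indivisibility cost, either in reward or in spare slots per node?*

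For the generalized assignment problem, which has no replication, one spare slot suffices [4]. With replication, one rounding decision changes the load on many nodes. We show that on a tree the worst-case cost is governed by the number of leaves, however many nodes lie on the branches. This covers, for example, a few long roads lined with edge nodes.

The difficulty is that discrepancy methods suit stars, while topological methods suit paths. We use a discrepancy argument to make one decision per service at all junctions of the tree. The decisions are chosen so that every branch can gradually correct its own error. A topological argument then makes these corrections integral.

Our contributions are the following, for $0<\beta\le1$. In all results on trees, the nodes that can serve a user form a ball of the tree.

1) On general networks, the integrality gap of the LP is exactly $1-e^{-q/(q+1)}$ with $q=\lfloor1/\beta\rfloor$. With unrestricted sizes it is $1-e^{-1/2}\approx0.393$. A deterministic rounding attains both values.

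2) On a tree with $L$ leaves, there exists a placement that attains the LP value using $O(\sqrt L)$ spare slots per node. Some stars require $\Omega(\sqrt L)$.

3) Without spare slots, the worst-case relative loss on such trees is $\Theta(\min\{\beta\sqrt L,\sqrt\beta\})$.

4) On trees, the ratio $1-\sqrt\beta/2-2\beta$ is achievable in deterministic polynomial time. This exceeds $1-e^{-1}$ for $\beta\le1/10$. When the number of leaves is unrestricted, the order $\sqrt\beta$ is optimal as $\beta\to0$ unless P = NP.

## II. Problem Formulation

### A. Service Placement with Set Constraints (SPSC)

We follow the notation of [1]. Service $i\in S$ has size $s_i>0$, and node $j\in V$ has capacity $c_j>0$. User $k\in U$ has a required service $\xi_k$, a set $W_k\subseteq V$ and a reward $r_k\ge0$. We write $\mathcal I(\cdot)$ for the indicator function.

A *placement* gives each service a replica set $X_i\subseteq V$. The *load* of node $j$ is $\sum_i s_i\,\mathcal I(j\in X_i)$, and the placement is *feasible* if no load exceeds the node's capacity. Its *reward* is $\sum_k r_k\,\mathcal I(X_{\xi_k}\cap W_k\ne\emptyset)$. Let $R$ be the largest reward of a feasible placement.

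Let $s_{\max}=\max_i s_i$. An instance is *$\beta$-small* if $s_{\max}\le\beta\min_jc_j$, where $0<\beta\le1$. A *spare slot* is $s_{\max}$ units of additional capacity.

### B. Tree Instances

In a *tree instance*, $V$ is the vertex set of a tree with at least two vertices, positive edge lengths and distance function $d$. Every $W_k$ is a ball $\{j\in V:d(z_k,j)\le\rho_k\}$, whose center $z_k$ is a vertex or a point on an edge.

The general service placement problem of [1] allows a user's reward to depend on the serving node. Algorithm 1 of [1] converts it to SPSC, preserving feasibility and reward. If each user's reward is non-increasing in its tree distance to the serving node, then all converted users of positive reward have balls as their sets. Our results on trees therefore cover this case.

**Outline:** Section III presents the LP, and Section IV treats general networks. Sections V and VI give two roundings for trees, and Section VII shows that they are tight. Sections VIII and IX discuss related work and conclude. All constants hidden by asymptotic notation are absolute.

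## III. Linear Programming Step

For $\omega\in[0,1]^{S\times V}$, define
$$\hat r(\omega)=\sum_k r_k\min\Big\{1,\sum_{j\in W_k}\omega_{\xi_k,j}\Big\}.$$
The LP of [1] maximizes $\hat r(\omega)$ subject to $\sum_is_i\omega_{i,j}\le c_j$ for every $j$, and $\omega_{i,j}=0$ whenever $s_i>c_j$. Its value $\hat R$ is at least $R$.

Let $\Gamma(\beta)$ be the infimum of $R/\hat R$ over $\beta$-small instances with $\hat R>0$. For $L\ge2$, let $\Gamma_L(\beta)$ be the same infimum over tree instances with at most $L$ leaves.

The following fact reflects the known total balancedness of balls in a tree [7], [8]. It shows that, on a tree, the LP value can be realized by cutting services into pieces and rewarding each user in proportion to the pieces it reaches. We include a direct proof.

**Theorem 1.** *For a tree instance and any $\omega\in[0,1]^{S\times V}$, there are random replica sets $X_i$ with $\mathbb P(j\in X_i)=\omega_{i,j}$ and expected reward $\hat r(\omega)$. Each $X_i$ takes at most $|V|+1$ values, and its distribution is computable in polynomial time.*

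*Proof.* Fix $i$, root the tree, and start with $X_i=\emptyset$. Process the vertices by non-decreasing distance from the root. To process $j$, sort the current outcomes by non-increasing $d(j,X_i)$, where $d(j,\emptyset)=\infty$. Add $j$ to the first outcomes, up to total probability $\omega_{i,j}$. This splits at most one outcome.

Let $W$ be a ball with center $z$ and radius $\rho$ that contains $j$. Let $w$ be the point where the paths from $z$ and $j$ to the root meet, and put
$$\rho'=\rho-d(z,w)+d(j,w)\ge2d(j,w).$$
An earlier vertex $j'$ at or below $w$ has $d(w,j')\le d(w,j)$, so it lies in $W$ and has $d(j,j')\le\rho'$. For any other earlier vertex $j'$, the paths from $z$ and $j$ to $j'$ pass through $w$, so $j'\in W$ iff $d(j,j')\le\rho'$.

Thus the outcomes that currently miss $W$ are exactly those with $d(j,X_i)>\rho'$, and they come first in the sorted order. The probability of hitting $W$ therefore grows by $\omega_{i,j}$ or reaches $1$. By induction, it ends at $\min\{1,\sum_{j\in W}\omega_{i,j}\}$. ∎

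## IV. Rounding on General Networks

Let $q=\lfloor1/\beta\rfloor$ for $\beta$-small instances, and let $q=1$ when sizes are unrestricted. Put $\kappa=q/(q+1)$ and
$$F(y)=\sum_kr_k\Big(1-\prod_{j\in W_k}(1-y_{\xi_k,j})\Big).$$
Each user requires a single service. Hence $F$ is affine, with nonnegative coefficients, in the column $(y_{i,j})_{i\in S}$ of any one node.

**Procedure:** Take an optimal LP solution $\omega$ and set $y=\kappa\omega$. For each node $j$ in turn, apply Lemma 1 (Appendix B) to the services with $s_i\le c_j$, using the current coefficients of $F$ as their values. Replace column $j$ by the indicator of the set found.

**Theorem 2.** *The procedure returns a feasible placement with reward at least $(1-e^{-\kappa})\hat R$.*

*Proof.* The inequalities $1-x\le e^{-x}$ and $1-e^{-\kappa x}\ge(1-e^{-\kappa})\min\{1,x\}$, for $x\geq 0$, give $F(\kappa\omega)\ge(1-e^{-\kappa})\hat R$. Column $j$ of $\omega$ is a fractional knapsack solution, so by Lemma 1 no replacement decreases $F$. At the end, $y$ is a feasible placement and $F(y)$ is its reward. ∎

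**Theorem 3.** *We have $\Gamma(\beta)=1-e^{-q/(q+1)}$ with $q=\lfloor1/\beta\rfloor$. With unrestricted sizes, the infimum of $R/\hat R$ is $1-e^{-1/2}$.*

*Proof.* Theorem 2 gives the lower bounds. For the upper bounds, take $n=(q+1)D$ unit-size services and $m$ nodes of capacity $c$, where $1/\beta\le c<q+1$. For each service and each tuple in $V^D$, create a user of that service whose set consists of the entries of the tuple. Give it reward $1/(nm^D)$.

Suppose that a feasible placement puts service $i$ on a fraction $p_i$ of the nodes. Then $\sum_ip_i\le q$, so by concavity its reward is
$$\frac1n\sum_i\big(1-(1-p_i)^D\big)\le1-(1-\kappa/D)^D.$$
The LP solution $\omega_{i,j}=c/n$ earns a fraction $c/(q+1)$ of the reward of every user whose tuple has distinct entries. Now let $m\to\infty$, then $c\to q+1$, and then $D\to\infty$. The case $\beta=1$ also settles unrestricted sizes. ∎

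## V. Rounding on Trees with Spare Slots

Our basic operation splices two replica sets of one service. We follow the first set on some parts of the tree and the second set on the others, and put additional replicas on the boundaries.

**Definition 1.** *A* pattern *is a map $\sigma:V\to\{-1,0,1\}$ such that no edge has one end labelled $1$ and the other labelled $-1$.*

We need patterns for many splices at once, such that every node has few zeros and a balanced load.

### A. Choosing Signs at the Junctions

The next theorem gives one sign vector that is close to satisfying each of many linear systems. The systems will correspond to the branches of the tree at different distance scales.

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $E_{P,t}\subseteq\mathbb R^n$ be subspaces with $\dim E_{P,t}\le2^{t+2}$, for $1\le P\le M$ and $1\le t\le t_0$. Then there are $\chi\in\{-1,1\}^n$ and vectors $x^{P,t}\in[-1,1]^n\cap E_{P,t}^{\perp}$ such that*
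$$\|x^{P,t}-\chi\|_1\le C_1\sqrt M\,2^t\qquad\text{for all }P,t.$$

*Proof.* See Appendix C. ∎

### B. Balanced Patterns

**Theorem 5.** *There is an absolute constant $C$ with the following property. For any tree with $L\geq2$ leaves and any numbers $a_{p,j}\in[-1,1]$, where $1\le p\le n$ and $j\in V$, there are patterns $\sigma_1,\dots,\sigma_n$ with*
$$|\{p:\sigma_p(j)=0\}|+\Big|\sum_pa_{p,j}\sigma_p(j)\Big|\le C\sqrt L\qquad\text{for all }j\in V.\tag{1}$$

*Proof.* Let $B$ be the set of vertices whose degree is not $2$. These vertices divide the edges into $M\le2L$ paths, called *segments*, with ends in $B$ and interiors outside $B$. Let $\delta(j)$ be the number of edges from $j$ to the nearest vertex of $B$, and write $a_j=(a_{p,j})_p\in\mathbb R^n$.

*Step 1: fractional signs.* For each segment $P$ and each $1\le t\le|V|$, let
$$E_{P,t}=\operatorname{span}\{a_j:j\in P,\ \delta(j)<2^{t+1}\}.$$
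Its dimension is at most $2^{t+2}$. Take $\chi$ and $x^{P,t}$ from Theorem 4, and put $x^{P,0}=\chi$. For $j\in P$ with $2^t-1\le\delta(j)\le2^{t+1}-1$, define
$$x(j)=x^{P,t}+\frac{\delta(j)-2^t+1}{2^t}\,\big(x^{P,t+1}-x^{P,t}\big)\in[-1,1]^n.$$
The definitions agree where the ranges meet, and $x(j)=\chi$ on $B$. Put $\Delta=3C_1\sqrt M$. We have three facts.

- If $j\notin B$, then $\langle a_j,x(j)\rangle=0$. Indeed, we may take $t\ge1$ above, and both interpolated vectors are orthogonal to $a_j$.
- If $j\in B$ is an end of $P$, then $|\langle a_j,\chi\rangle|=|\langle a_j,\chi-x^{P,1}\rangle|\le\Delta$.
- If $jj'$ is an edge of $P$, then for some $t$ we have $\|x(j)-x(j')\|_1\le2^{-t}\|x^{P,t+1}-x^{P,t}\|_1\le\Delta$.

*Step 2: random patterns.* Let $\mathcal F_p$ be the set of patterns that equal $\chi_p$ on all of $B$. Any choice of $\sigma_p\in\mathcal F_p$ makes the left side of (1) at most $\Delta$ on $B$. For $j\notin B$, define two costs
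$$\phi_p(\sigma)_{j,\pm}=\mathcal I(\sigma(j)=0)\pm a_{p,j}\sigma(j)\in[-1,1].$$
The left side of (1) is the larger of the two total costs at $j$.

For each $p$, draw $\theta$ uniformly from $(-1,1)$. Label $j$ with $1$ if $x_p(j)>\theta$ and with $-1$ otherwise. The expected label is $x_p(j)$, and every vertex of $B$ gets $\chi_p$. Now simultaneously change to $0$ the label of every $j\notin B$ that has a differently labelled neighbor. The result belongs to $\mathcal F_p$.

The ends of an edge $jj'$ initially differ with probability $|x_p(j)-x_p(j')|/2$. A vertex $j\notin B$ has two neighbors, so its expected number of zeros is at most $\Delta$. By the first fact, $|\mathbb E\sum_pa_{p,j}\sigma_p(j)|\le\Delta$ as well. Every expected total cost is therefore at most $2\Delta$.

*Step 3: deterministic patterns.* We verify the hypothesis of Lemma 2 (Appendix B) with error $6$ in every coordinate. Consider a list of pairs $\sigma_h,\sigma'_h\in\mathcal F_{p_h}$.

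The vertices outside $B$ induce disjoint paths, so they can be ordered with adjacent vertices consecutive. Form a matrix with rows $(j,\pm)$ and columns $(h,j)$, for $j\notin B$. Order the columns first by $h$ and then by $j$. Column $(h,j)$ has the entries
$$\tfrac12\big(\phi_{p_h}(\sigma_h)-\phi_{p_h}(\sigma'_h)\big)_{j,\pm}\in[-1,1]$$
in the two rows of $j$, and zeros elsewhere.

Lemma 3 (Appendix B) gives a sign vector $\tau$ and a kernel vector. Define $\sigma''_h(j)$ to be $\sigma_h(j)$, $\sigma'_h(j)$ or $0$ when $\tau_{h,j}$ is $1$, $-1$ or $0$, respectively. Set $\sigma''_h=\chi_{p_h}$ on $B$. Consecutive entries of $\tau$ are never opposite, and the two parents agree on $B$. Thus every edge either has an end labelled $0$ or is labelled as in one parent. Hence $\sigma''_h\in\mathcal F_{p_h}$.

Fix a row $(j,\pm)$. The columns where $\tau$ vanishes are linearly independent, so at most two of them belong to $j$. If $\tau_{h,j}\ne0$, the cost of $\sigma''_h$ minus the mean cost of its parents equals $\tau_{h,j}$ times the matrix entry. By the kernel equation, these differences sum to at most $2$. Each of the at most two remaining differences is at most $2$. The total error is thus at most $6$.

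Lemma 2 now gives patterns $\sigma_p\in\mathcal F_p$ whose total costs are all at most $2\Delta+12=O(\sqrt L)$. ∎

### C. Placing Services

**Theorem 6.** *For a tree instance with $L$ leaves and any $\omega\in[0,1]^{S\times V}$, there exists a placement with reward at least $\hat r(\omega)$ in which each node $j$ has load at most*
$$\sum_is_i\omega_{i,j}+2C\sqrt L\,s_{\max}.$$
*In particular, $2C\sqrt L$ spare slots per node suffice to attain $\hat R$.*

*Proof.* Give each replica set a cost vector consisting of the load it puts on each node and the negative of the reward it earns. By Theorem 1, it suffices to verify the hypothesis of Lemma 2 with error $C\sqrt L\,s_{\max}$ for each load and error $0$ for the reward.

Consider a list of pairs $X_p,Y_p$ of replica sets, where pair $p$ belongs to service $i_p$. Apply Theorem 5 to
$$a_{p,j}=\frac{s_{i_p}}{s_{\max}}\big(\mathcal I(j\in X_p)-\mathcal I(j\in Y_p)\big),$$
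and define
$$Z_p^{\pm}=\{j:\sigma_p(j)=0\}\cup\{j\in X_p:\sigma_p(j)=\pm1\}\cup\{j\in Y_p:\sigma_p(j)=\mp1\}.$$
At node $j$, the load of $Z_p^\pm$ minus the mean load of $X_p$ and $Y_p$ is $\pm s_{\max}a_{p,j}\sigma_p(j)/2$ if $\sigma_p(j)\ne0$. Otherwise it is at most $s_{\max}$. By (1), both families $(Z_p^+)$ and $(Z_p^-)$ meet the load requirement.

A ball $W$ is connected, so either $\sigma_p$ has a zero in $W$ or it has one constant sign on $W$. In the first case, both $Z_p^+$ and $Z_p^-$ hit $W$. In the second, their intersections with $W$ are $X_p\cap W$ and $Y_p\cap W$ in some order. The two families together therefore earn at least as much as all the parents together. The better family meets the reward requirement. ∎

## VI. Polynomial-Time Rounding on Trees

Our second rounding for trees needs no spare slots and does not depend on $L$.

**Procedure:** Take an optimal LP solution and draw the sets $X_i$ of Theorem 1 independently. Credit the reward of each satisfied user $k$ to the first node of $X_{\xi_k}\cap W_k$ in a fixed order. Let $v_{i,j}$ be the total credit of service $i$ at node $j$. At each overloaded node, sort its services by non-increasing $v_{i,j}/s_i$ and keep the longest prefix that fits.

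**Theorem 7.** *For a $\beta$-small tree instance, a feasible placement with reward at least $(1-\sqrt\beta/2-2\beta)\hat R$ can be found in deterministic polynomial time.*

*Proof.* Let $\ell_jc_j$ be the sampled load of node $j$. If $\ell_j>1$, the retained prefix has size at least $(1-\beta)c_j$. It therefore holds at least a fraction $(1-\beta)/\ell_j\ge1-\beta-(\ell_j-1)$ of the credit at $j$. Define
$$N_{i,j}=\frac1{c_j}\sum_{i'\ne i}s_{i'}\big(\mathcal I(j\in X_{i'})-\omega_{i',j}\big),$$
so that $\ell_j-1\le\beta+N_{i,j}$. Since $\max\{z,0\}\le(z+\sqrt\beta)^2/(4\sqrt\beta)$, the final reward is at least
$$\Phi=\sum_{i,j}v_{i,j}\Big(1-2\beta-\frac{(N_{i,j}+\sqrt\beta)^2}{4\sqrt\beta}\Big).$$
The credit $v_{i,j}$ depends only on $X_i$, and $\mathbb E\sum_{i,j}v_{i,j}=\hat R$. The variable $N_{i,j}$ is independent of $X_i$, with mean $0$ and variance at most $\beta$. Hence $\mathbb E\Phi\ge(1-2\beta-\sqrt\beta/2)\hat R$.

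Each term in the expansion of $\Phi$ involves at most three services. Its conditional expectations can thus be computed in polynomial time. Fix the sets $X_i$ one at a time without decreasing the conditional expectation of $\Phi$. ∎

## VII. Overall Bounds for Trees

### A. Bad Examples on Stars

**Theorem 8.** *For every sufficiently large even $n$ and every integer $Q\ge1$, there is a tree instance on a star with $40n$ leaves, with unit sizes and all capacities at least $Q$, such that*
$$1-\frac R{\hat R}\ge\frac{\sqrt n}{40(n+2Q)}.$$
*In this instance, any placement with reward $\hat R$ exceeds some capacity by at least $\sqrt n/16$.*

*Proof.* Take $n$ *main* services. For each leaf $j$, independently choose a uniformly random subset $I_j$ of them. For a set $T$ of $n/2$ main services, put
$$D_j(T)=|I_j\setminus T|-|I_j|/2.$$
The variable $2D_j(T)+n/2$ is binomial with parameters $n$ and $1/2$. By the central limit theorem, $\mathbb P(D_j(T)\ge\sqrt n/8)\ge0.3$ for large $n$. By Hoeffding's inequality, the probability that fewer than $8n$ leaves satisfy $D_j(T)\ge\sqrt n/8$ is at most $e^{-0.8n}<2^{-n}$. We can therefore fix the sets $I_j$ so that every $T$ has at least $8n$ such leaves.

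Give the edges unit length. For each leaf $j$ and each $i\in I_j$, create a user of service $i$ with reward $1$, whose set consists of $j$ and the hub. For every node, also create $Q$ *local* services. Each has one user, whose set is that node alone. This user's reward is $1$ at a leaf and $40n$ at the hub. The hub has capacity $Q+n/2$, and leaf $j$ has capacity $Q+|I_j|/2$.

The LP can put every local service at its own node. It can also put half of every main service at the hub and half at each leaf that requests it. Thus $\hat R$ is the total reward of all users, which is at most $40n(n+2Q)$.

Removing one main service from the hub loses at most $40n$. Some optimal placement therefore keeps all $Q$ local services of the hub there. The main services at the hub are then contained in a set $T$ of size $n/2$. At least $D_j(T)$ users of leaf $j$ are unsatisfied, so $\hat R-R\ge8n\cdot\sqrt n/8$. This proves the first claim.

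Now suppose that all users are satisfied with $\lambda$ units of extra capacity per node. The set $T'$ of main services at the hub has size at most $n/2+\lambda$. Choose $T$ of size $n/2$ with $|T'\setminus T|\le\lambda$. Every leaf has $|I_j\setminus T'|\le|I_j|/2+\lambda$, so $D_j(T)\le2\lambda$. Hence $\lambda\ge\sqrt n/16$. ∎

Theorems 6 and 8 show that the worst-case number of spare slots is $\Theta(\sqrt L)$.

### B. Combining the Bounds

**Theorem 9.** *Uniformly over $L\ge2$ and $0<\beta\le1$,*
$$1-\Gamma_L(\beta)=\Theta\big(\min\{\beta\sqrt L,\ \sqrt\beta\}\big).$$

*Proof.* Theorem 7 bounds the loss by $2.5\sqrt\beta$. Put $\gamma=1-2C\beta\sqrt L$. If $\gamma>0$, apply Theorem 6 to $\gamma\omega$, where $\omega$ is an optimal LP solution. The resulting placement is feasible and has reward at least $\hat r(\gamma\omega)\ge\gamma\hat R$. So the loss is also at most $2C\beta\sqrt L$, which holds trivially if $\gamma\le0$.

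For the lower bound, put $Q=\lceil1/\beta\rceil$, and let $n$ be the largest even integer not exceeding $\min\{L/40,Q\}$. If $n$ is large enough for Theorem 8, the loss is at least
$$\frac{\sqrt n}{120Q}=\Omega\big(\beta\sqrt{\min\{L,1/\beta\}}\big).$$
Otherwise $\min\{L,1/\beta\}$ is bounded by an absolute constant, and a loss of $\Omega(\beta)$ suffices. Take two nodes of capacity $Q+1/2$ and $Q+1$ unit-size services. Give each service one user of reward $1$ that only the first node can serve. The loss is $1/(2Q+1)$. ∎

### C. Computational Complexity

**Theorem 10.** *There are constants $c_0,\beta_0>0$ such that, for every fixed $0<\beta\le\beta_0$, it is NP-hard to approximate $\beta$-small tree instances within the ratio $1-c_0\sqrt\beta$. This holds even for stars with unit sizes and unit rewards.*

*Proof.* We reduce from Max-Cut on cubic graphs. See Appendix A. ∎

## VIII. Related Work

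The LP of [1] has the same form as the coded caching relaxation in [3], where files have equal sizes. Theorem 2 follows the multilinear rounding approach of Ageev and Sviridenko [9]. Schäfer and Zweers [10] use that approach to obtain the LP-relative ratio $(1-e^{-1})/2$ for a related coverage problem with knapsacks. Theorem 3 determines what the LP of [1] can certify. It does not improve the general approximation ratio of [2].

Placement in hierarchical cache networks is known to be NP-hard [21]. On a path, SPSC with unit sizes and unit capacities is throughput broadcast scheduling, for which dependent rounding gives the ratio $3/4$ [23]. Theorem 7 combines the structure of tree balls with the standard method of rounding with alterations [11]. The rewards in Theorem 10 are shifted versions of the multi-coverage functions in [20]. The idea of amplifying a constant hardness gap into a square-root discrepancy gap appears in [19].

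On stars, Theorem 5 amounts to Spencer's theorem [5], up to constants. On paths, it is a weighted relative of necklace splitting [24] and of the theorem of Alishahi and Meunier [6]. The idea of cutting each color only once is theirs, and Lemma 3 is a linear-algebraic form of it. Lemma 2 adapts the halving argument of Lovász, Spencer and Vesztergombi [12]. For one-dimensional subspaces, Theorem 4 is close to the consensus halving bound of Manurangsi and Suksompong [22]. What is new here is the simultaneous control of all scales in Theorem 4, and its use to obtain the tight dependence on the number of leaves.

## IX. Conclusion

We have determined the worst-case price of indivisible services in the model of [1]. On general networks it is a step function of $\beta$ that stays above $1/e$. On trees with $L$ leaves it is $\Theta(\min\{\beta\sqrt L,\sqrt\beta\})$, and it can be removed with $\Theta(\sqrt L)$ spare slots per node.

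The LP therefore estimates the optimal reward on such trees within a factor $1-O(\beta\sqrt L)$ in polynomial time. Our proof does not give a polynomial-time method for finding the corresponding placement. Whether one exists when $L$ is much smaller than $1/\beta$ is left open.

## Appendix A: Proof of Theorem 10 (NP-Hardness)

By [18], there are constants $0<a<b<1$ for which it is NP-hard to distinguish the following two cases for a cubic graph:

- some cut leaves at most a fraction $a$ of the edges uncut;
- every cut leaves at least a fraction $b$ of the edges uncut.

Put $Q=\lceil1/\beta\rceil$. Replace the graph by an even number of disjoint copies, so that its number $N$ of vertices is sufficiently large in terms of $Q$. Both cases are preserved. In the first case we may take the cut to be a bisection, by reversing its sides in half of the copies.

Create a unit-size service for each vertex, and a hub of capacity $N/2\ge Q$. For each ordered $Q$-tuple of pairwise disjoint edges, create a leaf $j$ of capacity $Q$. Let $I_j$ be the set of the $2Q$ endpoints. For each $i\in I_j$, create a user of service $i$ with reward $1$, whose set consists of $j$ and the hub. For fixed $Q$, this $\beta$-small instance has polynomial size.

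We may assume that the hub holds a set $T$ of exactly $N/2$ services. The best reward at leaf $j$ is then
$$2Q-\max\{Q-|T\cap I_j|,0\}.$$
Let $u$ be the fraction of edges that $T$ leaves uncut. For a uniformly random edge $f$, the variable $1-|T\cap f|$ has mean zero, because the graph is regular. It therefore takes each of the values $\pm1$ with probability $u/2$. Let $g_Q(u)$ be the expected positive part of a sum of $Q$ independent copies of this variable.

Among $Q$ independent random edges, some two intersect with probability $O(Q^2/N)$. The average reward per leaf thus differs from $2Q-g_Q(u)$ by $O(Q^3/N)$, which we make at most $1$.

The function $g_Q$ is non-decreasing. Indeed, increasing $u$ replaces some zero terms by independent symmetric signs, and Jensen's inequality applies. The central limit theorem and the bounded second moments give $g_Q(u)/\sqrt Q\to\sqrt{u/(2\pi)}$ for fixed $u$. Hence $g_Q(b)-g_Q(a)=\Omega(\sqrt Q)$ for large $Q$.

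The optimal reward per leaf is at least $2Q-g_Q(a)-1$ in the first case and at most $2Q-g_Q(b)+1$ in the second. For large $Q$, the ratio of the second bound to the first is $1-\Omega(1/\sqrt Q)$. ∎

## Appendix B: Required Lemmas

The first lemma is a knapsack bound of a standard type.

**Lemma 1.** *Let $q\geq1$ be an integer. Suppose that all items of a knapsack instance have nonnegative values and sizes at most $1/q$ times the capacity. Then one can find in polynomial time a feasible set worth at least $q/(q+1)$ times the fractional optimum.*

*Proof.* Scale the capacity to $1$, and assume that the items do not all fit. The greedy fractional optimum consists of a set $A$ of value $w$, and a fraction $\theta\in[0,1)$ of one further item of size $s$ and value $v$. If $w\ge q\theta v$, return $A$.

Otherwise, the greedy order gives
$$q\theta v>w\ge(1-\theta s)v/s\ge(q-\theta)v,$$
so $\theta>1/2$. Adding the further item to $A$ exceeds the capacity by $\varepsilon=(1-\theta)s<1/(2q)$.

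An inclusion-minimal set of size at least $\varepsilon$ is either a single item or has size less than $2\varepsilon$. In both cases its size is at most $1/q$. The size of $A$ is $1-s+\varepsilon\ge(q-1)/q+\varepsilon$, so we can extract $q$ disjoint such sets from $A$ in turn. Replace the least valuable one by the further item. The result is feasible, and its value is at least $w+v-w/q$. This is at least $\frac q{q+1}(w+v)$, because $w\le qv$. ∎

**Lemma 2.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be finite sets with cost maps $\phi_i:\mathcal F_i\to\mathbb R^m$, and let $\eta\in\mathbb R^m$ be nonnegative. Suppose that for every finite list of pairs $X_h,Y_h\in\mathcal F_{i_h}$, where the indices $i_h$ may repeat, there are $Z_h\in\mathcal F_{i_h}$ with*
$$\sum_h\phi_{i_h}(Z_h)\le\frac12\sum_h\big(\phi_{i_h}(X_h)+\phi_{i_h}(Y_h)\big)+\eta$$
*in every coordinate. Then for any random elements $X_i\in\mathcal F_i$, there are $Z_i\in\mathcal F_i$ with $\sum_i\phi_i(Z_i)\le\sum_i\mathbb E\phi_i(X_i)+2\eta$.*

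*Proof.* First suppose that each $X_i$ is uniform on a list of $2^t$ entries, with repetitions allowed. Pair the entries within each list, and apply the hypothesis once to all the pairs together. This gives lists of length $2^{t-1}$ and raises the expected total cost by at most $2^{1-t}\eta$. Repeat until each list has one entry. The increases sum to at most $2\eta$.

Arbitrary distributions are limits of such distributions. There are finitely many choices of $(Z_i)$, so one choice works in the limit. ∎

The next lemma uses Ky Fan's theorem [13], in the following form [14, Section 3.3]. Let $F_1,\dots,F_N$ be closed subsets of the sphere $\mathbb S^{D-1}$ with $F_t\cap-F_t=\emptyset$ for all $t$ and $\bigcup_t(F_t\cup-F_t)=\mathbb S^{D-1}$. Then there are $t_1<\dots<t_D$ and a point $x$ with $(-1)^hx\in F_{t_h}$ for every $h$.

**Lemma 3.** *For any real matrix $A$ with $N$ columns, there are $\tau\in\{-1,0,1\}^N$ and $x\in[-1,1]^N\cap\ker A$ such that:*

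1. *$x_t=\tau_t$ whenever $\tau_t\ne0$;*
2. *$\tau_t\tau_{t+1}\ge0$ for all $t<N$;*
3. *the columns with $\tau_t=0$ are linearly independent.*

*Proof.* Let $D=\dim\ker A$. If $D=0$, take $x=\tau=0$. Otherwise, for a positive vector $b$, consider the polytope $\{x\in\ker A:|x_t|\le b_t\text{ for all }t\}$. Radial projection identifies its relative boundary with $\mathbb S^{D-1}$ and respects antipodes.

Apply Fan's theorem to the faces $F_t$ on which $x_t=(-1)^tb_t$. We obtain a set $I=\{t_1<\dots<t_D\}$ and a point $x$ with $x_{t_h}=(-1)^{t_h+h}b_{t_h}$. Set $\tau_{t_h}=(-1)^{t_h+h}$, and set $\tau=0$ outside $I$. If $t_{h+1}=t_h+1$, the two signs agree, which gives property 2.

The projection of $\ker A$ to $\mathbb R^I$ contains $(\tau_tb_t)_{t\in I}$. If this projection is not onto, then $b$ lies in a proper subspace determined by $\tau$. Choose $b$ outside these finitely many subspaces. The projection is then bijective, so no nonzero kernel vector vanishes on $I$. This gives property 3.

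Finally, let such vectors $b$ tend to the all-ones vector. Pass to a subsequence on which $\tau$ is constant and $x$ converges. The limit lies in $[-1,1]^N\cap\ker A$ and satisfies property 1. ∎

## Appendix C: Proof of Theorem 4

We use the following published results. Here $\gamma_H$ denotes the standard Gaussian measure on a subspace $H$.

- **Partial coloring [15].** There are absolute constants $\delta_0,\varepsilon_0\in(0,1)$ and $m_0\geq 1$ with the following property. Let $m\ge m_0$, and let $H\subseteq\mathbb R^m$ be a subspace of dimension at least $(1-\delta_0)m$. Let $K\subseteq H$ be closed, convex and symmetric, with $\gamma_H(K)\ge e^{-\delta_0m}$. Then for every $y\in(-1,1)^m$, the set $(y+K)\cap[-1,1]^m$ contains a point with at least $\varepsilon_0m$ coordinates equal to $\pm1$.
- **Gaussian correlation [16].** Closed symmetric convex sets $K,K'\subseteq H$ satisfy $\gamma_H(K\cap K')\ge\gamma_H(K)\gamma_H(K')$.
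- **Gaussian concentration [17, Chapter 5].** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\lambda\Lambda$ with probability at most $e^{-\lambda^2/2}$.
- **Chaining for VC classes [17, Chapter 13].** If a family of subsets of an $m$-element set has VC dimension at most $D$, where $D\ge1$, then a standard Gaussian vector $g$ satisfies $\mathbb E\max_A|\sum_{p\in A}g_p|=O(\sqrt{mD})$.

For $u\in\mathbb R^n$, let $\bar u$ be obtained by truncating each coordinate to $[-1,1]$. For a subspace $E$, define
$$\|z\|_E=\sup_{u\in E}\langle\bar u,z\rangle.$$
This is a seminorm, because truncation is an odd map. It satisfies $\|z\|_E\le\|z\|_1$.

**Lemma 4.** *If $\chi,y\in[-1,1]^n$ and $y\in E^\perp$, then some $x\in[-1,1]^n\cap E^\perp$ has $\|x-\chi\|_1\le\|\chi-y\|_E$.*

*Proof.* By LP duality, the smallest such distance equals
$$\max_{u\in E}\ \sum_p\ \min_{x_p\in[-1,1]}\big(|x_p-\chi_p|+u_p(x_p-y_p)\big).$$
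Choose $x_p=\chi_p$ if $|u_p|\le1$, choose $x_p=-1$ if $u_p>1$, and choose $x_p=1$ if $u_p<-1$. In each case the $p$-th term is at most $\bar u_p(\chi_p-y_p)$. ∎

**Lemma 5.** *There is an absolute constant $C_2$ with the following property. Suppose that $\dim E\le2^{t+2}$, and let $H$ be a subspace supported on $m$ coordinates. Then for $0<\pi<1$,*
$$\gamma_H\Big(\|z\|_E>C_2\sqrt{m2^t}+\sqrt{2m\ln(1/\pi)}\Big)\le\pi.$$

*Proof.* Consider the sets $A=\{p:u_p>\theta\}$ with $u\in E$ and $\theta\in\mathbb R$. They are the positivity sets of a vector space of dimension at most $\dim E+1$. Their VC dimension is therefore at most $\dim E+1$. Since
$$\bar u_p=\int_0^1\big(\mathcal I(u_p>\theta)-\mathcal I(-u_p>\theta)\big)\,d\theta,$$
we have $\|z\|_E\le2\max_A|\sum_{p\in A}z_p|$.

A standard Gaussian vector on the $m$ coordinates thus has expected seminorm at most $C_2\sqrt{m2^t}$. Its projection to $H$ is its conditional expectation given that projection, so by Jensen's inequality the projection satisfies the same bound. The seminorm is $\sqrt m$-Lipschitz on $H$, and Gaussian concentration completes the proof. ∎

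*Proof of Theorem 4.* We start with $y=0$ and move $y$ in rounds. In each round, let $J$ be the set of coordinates with $|y_p|<1$, and let $m=|J|$. If $m<m_0$, round these coordinates arbitrarily to obtain $\chi$, and stop.

Otherwise, put $m_t=8M2^t/\delta_0$ for $t\ge1$, and call scale $t$ *exact* if $m\ge m_t$. Let $H$ consist of the vectors supported on $J$ that are orthogonal to $E_{P,t}$ for every $P$ and every exact $t$. The dimensions of these subspaces sum to at most $\delta_0m$. Hence $\dim H\ge(1-\delta_0)m$.

For every other scale, put $\pi_t=m/(2m_t)<1/2$. Let $K$ be the set of $z\in H$ such that
$$\|z\|_{E_{P,t}}\le C_2\sqrt{m2^t}+\sqrt{2m\ln(2m_t/m)}\tag{2}$$
for every $P$ and every non-exact $t$. By Lemma 5 and Gaussian correlation,
$$\gamma_H(K)\ge\prod_{t\text{ not exact}}(1-\pi_t)^M\ge\exp\Big(-2M\sum_{t\ge1}\frac{\delta_0m}{16M2^t}\Big)\ge e^{-\delta_0m}.$$
Partial coloring lets us add an element of $K$ to $y$, stay in $[-1,1]^n$, and leave at most $(1-\varepsilon_0)m$ fractional coordinates. This ends the round.

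Now fix $P$ and $t$. The rounds in which $t$ is exact form an initial segment of all rounds. Let $y^*$ be the vector after these rounds, with $y^*=0$ if there are none. Then $y^*\in[-1,1]^n\cap E_{P,t}^\perp$.

Number the later rounds $h=0,1,\dots$. In round $h$ we have $m\le(1-\varepsilon_0)^hm_t$. Since $\ln x\le\sqrt x$, the last term of (2) is at most $2(m\,m_t)^{1/4}$. Summing over these rounds and the final rounding gives
$$\|\chi-y^*\|_{E_{P,t}}\le2m_0+\sum_{h\ge0}\Big(C_2\sqrt{m_t2^t}\,(1-\varepsilon_0)^{h/2}+2\sqrt{m_t}\,(1-\varepsilon_0)^{h/4}\Big)=O\big(\sqrt M\,2^t\big).$$
Lemma 4 now gives the required vector $x^{P,t}$. ∎
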